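\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_F}

\title{Matrix Completion Needs the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt and Wootters reduced the dependence of fast Matrix Completion on the condition number $\kappa$ to a logarithm. Later work removed $\kappa$ from the sample complexity. We show that it cannot be removed from the running time. If Planted Clique and Learning Parity with Noise over large prime fields are hard, then there is \emph{no strongly polynomial algorithm} that finds the column space of an incoherent $n\times n$ matrix of rank $k$ from $nk^{4/3-\eps}$ random entries, even approximately. Algorithms whose working precision grows polynomially need $(\log\kappa)^{\Omega(1)}$ arithmetic operations.

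With unlimited precision the answer is different, and we determine it. We give an algorithm that uses $\poly(n)\log\log\kappa$ operations. The exponent of $\log\log\kappa$ cannot be lowered, provided that Planted Clique is also hard in this model.
\end{abstract}

\section{Introduction}

In Matrix Completion we see each entry of an unknown $n\times n$ matrix $M$ of rank $k$ independently with probability $p$, and we want to find $M$. If the singular vectors are incoherent, then nuclear norm minimization succeeds from about $nk\log^2 n$ entries \cite{CR09,Che15}. This guarantee does not mention the singular values. The early guarantees for fast algorithms did: they were polynomial in the condition number $\kappa=\sigma_1/\sigma_k$. Answering a question of Jain, Netrapalli and Sanghavi \cite{JNS13}, Hardt and Wootters \cite{HW14} brought the dependence down to $\log\kappa$. Since then, $\kappa$ has disappeared from the sample complexity \cite{JN15}, and a line of work \cite{KLLST23,CLY26,Har26} has reached the optimal number of samples with a fast algorithm.

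One occurrence of $\kappa$ has survived. An estimate of $M$ says nothing about the $k$-th singular vector until its error drops below $\sigma_k$, and the analyses of these algorithms allow about $\log\kappa$ iterations to get there. It is not obvious that this is needed. When all entries are visible, Gaussian elimination finds the column space in $O(n^3)$ operations for any $\kappa$. At rank one, the missing entries can be filled in exactly along a spanning tree of the sample. We are left with the following question.
\begin{center}
{\bf Main Problem:} Can Matrix Completion be solved from a near-minimal sample\\
in a number of arithmetic operations that is independent of $\kappa$?\\
If not, what is the true dependence?
\end{center}
We answer the first part in the negative under two standard hardness assumptions. We answer the second in the unit-cost model, where one of those assumptions is needed in a stronger form. The lower bounds apply to the setting in which Matrix Completion is considered easy: the sample is uniformly random, the coherence is at most $2$, and there is no noise.

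\subsection{Our Results}

We consider algorithms that add, subtract, multiply, divide and compare real numbers. For the lower bounds we ask very little of them. They are told $k$ and a bound on $\kappa$, and they need only output the projection onto the column space of $M$ to within $1/3$ in spectral norm. Any algorithm for exact completion can do this.

\paragraph{No strongly polynomial algorithm.}
Call an algorithm \emph{tame} if the bit length of its numbers is polynomial in the input length and the number of steps taken so far. This is the usual situation for an iterative method that rounds its iterates. Assume that Planted Clique and Learning Parity with Noise (LPN) over large prime fields are hard. We prove that no tame algorithm solves the problem in
\[
\poly(n)\cdot(\log\kappa)^{o(1)}
\]
steps at rank $k=n^{3/4+\eps}$, even when a quarter of all entries are revealed. Hence no algorithm with sample complexity $O(nk^{c}\,\mathrm{polylog}\,n)$ and $c<4/3$ is strongly polynomial. For tame algorithms, the logarithm in \cite{HW14} is optimal up to its exponent.

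The phenomenon is not confined to large rank. Under the conjecture that spectral certificates for the chromatic number of a random graph are essentially optimal, the same bound holds with $nk^{4/3-\eps}$ samples at rank $k=n^a$, for arbitrarily small $a>0$.

\paragraph{Unlimited precision.}
Once numbers may grow freely, the logarithm can be beaten. We give an algorithm that, with no hardness assumption and with $O(\mu nk\log^2n)$ samples at coherence $\mu$, reaches error $\eps\sigma_k$ in
\[
\poly(n)\cdot\log\log(\kappa/\eps)
\]
steps. We also show that $\poly(n)\cdot(\log\log\kappa)^{\beta}$ steps do not suffice for any $\beta<1$, provided that the graph problem above remains hard for algorithms with unit-cost arithmetic.

The formal statements are Theorems \ref{thm:main} and \ref{thm:upper}.

\section{Preliminaries}

\subsection{Technical Overview}

Let $\Omega$ be the set of revealed positions, and let $d=pn$ be their expected number per row.

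\paragraph{From algorithms to equations.}
A very ill-conditioned matrix of rank $k$ lies extremely close to a matrix $M_0$ of rank $k-1$. An algorithm with few steps behaves in almost the same way on all matrices near $M_0$, unless it computes some quantity that is exactly zero at $M_0$ and nonzero nearby. If $M_0$ is generic, such a quantity is an \emph{equation}: a nonzero polynomial $f$ in the revealed entries that vanishes on every matrix of rank $k-1$. A fully revealed $k\times k$ minor would be an example, but a random sample contains none. So it is enough to show that equations with short programs are hard to find.

\paragraph{Why LPN alone is not enough.}
An equation remains valid modulo a large prime, and there LPN says that a random matrix looks like a low-rank matrix plus sparse noise. It follows that $f$ cannot vanish on all matrices of rank $k/2$ that are corrupted in about $d/k$ random positions per row. This would be a contradiction if the noise agreed on $\Omega$ with a matrix of low rank.

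Split the noise into about $d/k$ matchings. Call two cells of a matching adjacent if $\Omega$ contains a cell in the row of one and the column of the other. This defines a random graph of degree about $d$. Noise on an independent set of the graph agrees on $\Omega$ with a rank-one matrix, so a matching costs at most the chromatic number of its graph. Unfortunately that number is about $d/\log d$, which is far too large.

\paragraph{Certified rank.}
What saves the argument is that nobody knows how to \emph{certify} a chromatic number much above $\sqrt d$. Given $f$ and a set $S$ of corrupted cells, let $h(S)$ be the smallest rank at which $f$ stops vanishing. This quantity is efficiently computable. It falls by $k/2$ as the $d/k$ matchings are added, and by at most $1$ when an independent set is added. So an average matching comes with a certificate that its graph needs about $k^2/d$ colors. This beats $\sqrt d$ when $d\ll k^{4/3}$.

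To reach Planted Clique we use more than the final certificate. The function $h$ assigns a marginal cost to each vertex. A typical vertex costs much more than $n^{-1/2}$, whereas the vertices of a planted independent set share a total cost of $1$. After suitable averaging, this difference detects the planted set.

\paragraph{Jumping over gaps.}
For the upper bound, note that $M$ has only $k$ nonzero singular values, however large $\kappa$ is. While the error is within a polynomial factor of one of them, we halve it by a subgradient method. This happens $O(k\log n)$ times. Inside a wide gap of the spectrum, a weighted least squares step converges quadratically, and so it crosses the gap in $O(\log\log\kappa)$ iterations.

\subsection{Further Discussion of Related Work}

The strongest algorithm we know is that of Hariri \cite{Har26}. It uses $O(\mu nk\log n)$ samples and $O(\mu nk^2\log^2n\log(2k/\eps))$ operations to reach error $\eps\fro M$. As noted there, error relative to $\sigma_k$ brings the condition number back inside the logarithm. The Gauss--Newton method of Cai, Lu and You \cite{CLY26} is eventually quadratic, but its initialization has more than $\log_4\kappa$ stages. We know of no earlier lower bound on the dependence on $\kappa$ that applies to general arithmetic algorithms.

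The hardness results of \cite{Pee96,HMRW14,CH25} concern adversarial sets of entries, and the link between completion rank and coloring goes back to Peeters \cite{Pee96}. Random entries appear in reductions to noisy \emph{tensor} completion \cite{BBTV24}. Equations of partially revealed matrices are studied by Kir\'aly, Theran and Tomioka \cite{KTT15}. Our result also contrasts with the strongly polynomial algorithm recently reported for linear programming; see \cite[Section 3.1]{Eld26}.

Several ideas are borrowed. Following the path of a generic input is a standard technique in algebraic complexity \cite{BCSS98}. Jain, Lin and Sahai \cite{JLS21} absorb sparse LPN noise into low-rank matrices, for a different purpose. Amplifying a Planted Clique test on random induced subgraphs is in the spirit of Hirahara and Shimizu \cite{HS24}. The difficulty of hiding a whole coloring in a random graph is discussed in \cite{KVWX23}, and our argument avoids planting one. Our least squares step is a relative of the reweighted method of K\"ummerle and Mayrink Verdun \cite{KM21}. Alternating short steps with long ones recalls Vavasis and Ye \cite{VY96}, and our subgradients come from the scaled Newton iteration for the polar factor \cite{BX08}.

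\subsection{Notation}

We write $\norm\cdot$, $\fro\cdot$ and $\norm\cdot_*$ for the spectral, Frobenius and nuclear norms. The distribution $\cD(p)$ includes each cell of $[n]\times[n]$ independently with probability $p$. The map $P_\Omega$ keeps the entries in $\Omega$ and zeroes the others, without rescaling. The projection onto the column space of $M$ is $\Pi_M$. A matrix of rank $k$ has \emph{coherence} at most $\mu$ if all diagonal entries of $\Pi_M$ and $\Pi_{M^T}$ are at most $\mu k/n$. Asymptotic statements are for $n\to\infty$. We ignore the exponentially small errors that come from identity testing (Fact \ref{fact:pit}) and from sampling with fair coins.

\subsubsection{Arithmetic algorithms}

An \emph{arithmetic algorithm} is a random access machine with fair coins and additional registers for real numbers. In one step it can perform a discrete operation, load an input or the constant $0$ or $1$, apply $+,-,\times,\div$ to two real registers, or branch on the sign ($+$, $0$ or $-$) of one. Division by zero aborts the run.

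The bit length of a rational is the larger of the lengths of its reduced numerator and denominator. An algorithm is \emph{tame with exponent} $C\ge1$ if, on every rational input of total length $b$, all numbers computed in the first $t$ steps have bit length at most $(b+t)^C$. A tame algorithm with $\poly(n)$ steps is what is usually called strongly polynomial \cite{GLS88}.

\begin{definition}
An algorithm \emph{resolves} $(n,k,p)$ in $T(n,L)$ steps if the following holds for every integer $L\ge2$ and every $n\times n$ matrix $M$ of rank $k$, coherence at most $2$ and condition number at most $2^L$. Given $n,k,p,L$, a set $\Omega\sim\cD(p)$ and $P_\Omega M$, with probability at least $2/3$ it halts within $T(n,L)$ steps and outputs a matrix $\Pi$ with $\norm{\Pi-\Pi_M}\le1/3$.
\end{definition}

\subsubsection{Hardness assumptions}

\begin{description}
\item[LPN.] Fix any $\delta\in(0,1)$ and $c\geq1$, and any sequence of primes $q\le2^{\lambda^c}$. Let $V\in\F_q^{m\times\lambda}$, with $m\le\lambda^c$, and $u\in\F_q^\lambda$ be uniform. Let each coordinate of $e\in\F_q^m$ independently be uniform with probability $\lambda^{-\delta}$ and zero otherwise. Then no circuits of size $\poly(\lambda)$ distinguish $(V,Vu+e)$ from uniform with advantage $1/\poly(\lambda)$ for infinitely many $\lambda$.
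\item[PC.] Fix any $\eta\in(0,1/2)$. Choose a set that contains each vertex independently with probability $n^{-1/2-\eta}$, and make it an independent set in $G(n,1/2)$. No randomized polynomial-time algorithm distinguishes the result from $G(n,1/2)$ with success probability $1-o(1)$ along an infinite sequence of $n$.
\item[COL.] Fix any $\eta>0$. No randomized polynomial-time algorithm, given a graph $G$ on $N$ vertices and a number $p$, has both of the following properties. For every $G$, its output is at most $\chi(G)$ with probability $1-o(1)$. Along an infinite sequence of pairs $(N,p)$ with $N^{\eta-1}\le p\le1/2$, its output on $G\sim G(N,p)$ is at least $N^\eta\sqrt{pN}$ with probability $1-o(1)$.
\end{description}

The first is LPN over large fields with inverse polynomial noise, as in \cite{BCGI18,JLS21}. The second is the Planted Clique conjecture, stated for the complement graph; see \cite{HS24} for equivalent forms. The third is used only for small rank. Evidence for conjectures of this type is given in \cite{BBKMW21,KVWX23}.

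The \emph{unit-cost form} of PC or COL asserts the same for arithmetic algorithms with polynomially many steps. This is a stronger assumption. It amounts to allowing an oracle for the sign of an integer given by a straight-line program \cite{ABKM09}.

\section{Algorithms and Results}

\subsection{Statement of the main theorem}

\begin{theorem}\label{thm:main}
Assume LPN. Fix rationals $\eps\in(0,1/4)$ and $\alpha\in(0,1)$, let $n$ range over powers of two, and consider either of the following settings.
\begin{itemize}
\item {\rm Dense:} $p=1/4$ and $k=\lceil n^{3/4+\eps}\rceil$, and PC holds.
\item {\rm Sparse:} $p$ is a power of $1/2$ with $n^{\alpha-1}\le p\le1/4$ and $k=\lceil(pn)^{3/4+\eps}\rceil$, and COL holds.
\end{itemize}
Then the following hold for every constant $c$.
\begin{enumerate}
\item[(a)] No algorithm that is tame with exponent $C$ resolves $(n,k,p)$ in $n^cL^{1/(6C+4)}$ steps for all large $n$.
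\item[(b)] If PC (respectively COL) holds in unit-cost form, then for every $\beta<1$, no arithmetic algorithm resolves $(n,k,p)$ in $n^c(\log_2L)^\beta$ steps for all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}[Exact completion]
Gaussian elimination computes $\Pi_M$ from $M$ in strongly polynomial time \cite{GLS88}, and our proof uses only rational $M$. So part (a) rules out strongly polynomial exact completion. In particular, it rules out a strongly polynomial solver for the nuclear norm program on these randomly sampled instances, although with high probability its unique optimum is $M$.
\end{remark}

\begin{remark}[Scope]
If LPN is assumed for just one $\delta>1/2$, the proof gives the exponent $2(1+\delta)/3$ in place of $4/3$. We do not know whether the lower bound extends to $nk^c$ samples for every $c$, or to constant rank. As usual for strongly polynomial algorithms, exact square roots are not among the permitted operations.
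\end{remark}

\subsection{A matching algorithm}

The algorithm below maintains a matrix $X$ and a number $e$ with
\begin{equation}\label{eq:inv}
P_\Omega X=P_\Omega M\qquad\text{and}\qquad\fro{X-M}\le e.
\end{equation}
The symbol $\lambda$ always stands for the current value of $12ne$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{GapJump}$(\Omega,P_\Omega M,L)$

\smallskip
Let $L'$ be the least power of two with $L'\ge L+n$. Set $\Gamma=n^6$, $X=P_\Omega M$, $e=e_0=n\sum_{(i,j)\in\Omega}|M_{ij}|$ and $e_*=2^{-L'}e_0$. Repeat the following phase, and return $X$ as soon as $e\le e_*$.
\begin{enumerate}
\item Call \textsc{Halve} $\lceil\log_2\Gamma\rceil+1$ times. Keep calling it until $X$ has no singular value in $[\lambda/2,4\Gamma\lambda]$.
\item Set $\Theta=2\Gamma\lambda$. With this $\Theta$ fixed, call \textsc{Jump} $\log_2L'+1$ times.
\end{enumerate}
\end{minipage}}
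\end{center}

The subroutine \textsc{Halve} is a subgradient method that replaces $e$ by $e/2$, and \textsc{Jump} is one weighted least squares step. Both are specified in Section \ref{sec:upper}.

\begin{theorem}\label{thm:upper}
There is a constant $C$ so that the following holds for large $n$. Let $M$ have rank $k$ and coherence at most $\mu$, and let $\Omega\sim\cD(p)$ with $p\ge C\mu k\log^2(n)/n$. With probability $1-n^{-\Omega(1)}$, for every $\eps\le1$ and every $L\ge\max\{2,\log_2(\kappa/\eps)\}$, \textsc{GapJump} returns $X$ with $\fro{X-M}\le\eps\sigma_k$ in $\poly(n)\log L$ steps. A further $\poly(n)$ steps give $\Pi$ with $\norm{\Pi-\Pi_M}\le1/3$.
\end{theorem}

Theorem \ref{thm:upper} applies in both settings of Theorem \ref{thm:main}, so part (b) is tight. We have not tried to optimize the polynomial in $n$.

\section{Proof of Main Theorem}

In this section and the next three, \emph{efficient} means randomized polynomial time when we are proving part (a). It means an arithmetic algorithm with polynomially many steps when we are proving part (b).

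A \emph{program} is a straight-line program with operations $+,-,\times$, whose inputs are variables and the constant $1$. An \emph{equation of $\Omega$ for rank $r$} is a nonzero integer polynomial $f$ in the variables $(y_\omega)_{\omega\in\Omega}$ with $f(P_\Omega(UV^T))=0$ for all $U,V\in\R^{n\times r}$.

\begin{lemma}\label{lem:equation}
Let $n$ be a large power of two and let $2\le k<n$. Suppose that an algorithm resolves $(n,k,p)$ within the bound in part (a) or part (b) of Theorem \ref{thm:main}. Then there is an efficient procedure that, given $\Omega\sim\cD(p)$, finds with probability at least $1/4$ a program for an equation of $\Omega$ for rank $k-1$.
\end{lemma}

A \emph{gauge} is an efficient procedure that takes a graph $G$ on $[n]$ and, once its coins are drawn, evaluates a function $F_G$ on subsets of $[n]$ such that $F_G(\emptyset)=0$ and
\begin{equation}\label{eq:gauge}
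0\le F_G(A\cup K)-F_G(A)\le1\qquad\text{for all $A$ and all independent sets $K$ of $G$.}
\end{equation}
Adding one color class at a time shows that $F_G([n])\le\chi(G)$.

\begin{lemma}\label{lem:gauge}
Assume LPN. Fix $\eps\in(0,1/4)$ and $\alpha>0$. Let $p\le1/4$, $d=pn\ge n^\alpha$ and $d^{3/4+\eps}\le k\le d$. Given a procedure as in the conclusion of Lemma \ref{lem:equation}, there is a gauge with
\[
\EE\,F_G([n])\ge d^{1/2+\eps/2}\qquad\text{for $G\sim G(n,2p)$ and large $n$.}
\]
\end{lemma}

\begin{lemma}\label{lem:nogauge}
Fix $\eps',\alpha>0$ and let $d=pn$. Suppose either that $p=1/4$ and PC holds, or that $n^{\alpha-1}\le p\le1/4$ and COL holds. For part (b), take these assumptions in unit-cost form. Then no gauge has $\EE F_G([n])\ge d^{1/2+\eps'}$ on $G\sim G(n,2p)$ for infinitely many $n$.
\end{lemma}

\subsection{Putting it together}

In both settings of Theorem \ref{thm:main} we have $d\ge n^\alpha$ and $d^{3/4+\eps}\le k\le d$ for large $n$. An algorithm that violates the theorem yields equations by Lemma \ref{lem:equation}, and hence a gauge by Lemma \ref{lem:gauge}. This gauge contradicts Lemma \ref{lem:nogauge} with $\eps'=\eps/2$. \qed

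\section{Proof of Lemma \ref{lem:equation}}

\paragraph{Parameters.}
We choose a step bound $T=\poly(n)$ with $T\ge n^2$, put $B=10T$, and run the algorithm on a matrix whose entries are integers of $O(B)$ bits. We need a value of $L$ at which the algorithm uses at most $T$ steps. We also need a bound $\Lambda\ge B$ on the bit lengths that occur in the first $T$ steps of our run, with
\begin{equation}\label{eq:L}
L\ge10\Lambda T.
\end{equation}

In case (a), take $L=T^{3C+2}$. The input has length $O(T^2)$, so $\Lambda=T^{3C}$ is valid. The step bound is $n^cT^{1/2}$, which is at most $T$ for $T=n^{2\lceil c\rceil+2}$.

In case (b), take $L=2^{3T}$. Each input has $O(T)$ bits, and one step turns a bound $b$ on the bit lengths into at most $2b+1$. So $\Lambda=2^{2T}$ is valid. The step bound is $n^c(3T)^\beta$, which is at most $T$ when $T$ is a large enough power of $n$.

\paragraph{Three matrices.}
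Let $w_1,\dots,w_{k+1}\in\{\pm1\}^n$ be distinct columns of a Hadamard matrix, and let $H=[w_1|\cdots|w_{k-1}]$. Draw $U',V'$ with independent uniform entries in $\{1,\dots,2^B\}$. With $\theta=2^{-5\Lambda(T+1)}$, set
\[
M_0=(2^{2B}H+U')(2^{2B}H+V')^T,\qquad M_1=M_0+\theta w_kw_k^T,\qquad M_2=M_0+\theta w_{k+1}w_{k+1}^T.
\]
For $i=1,2$ we can write $M_i=U_i\,\mathrm{diag}(2^{4B},\dots,2^{4B},\theta)\,V_i^T$, where $U_i$ and $V_i$ are entrywise within $2^{-B}$ of $[H|w_{k+i-1}]$. Hence $M_i$ has rank $k$ and coherence $1+o(1)$. Its condition number is at most $2^{4B+1}/\theta$, which is at most $2^L$ by \eqref{eq:L}. Moreover $\norm{\Pi_{M_1}-\Pi_{M_2}}=1-o(1)$.

Run the algorithm on $M_1$ and $M_2$ with the same $\Omega$ and the same coins. With probability at least $1/3$ both runs succeed. In that case their outputs differ by at least $1/3-o(1)$ in spectral norm.

\paragraph{The procedure.}
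Run the algorithm for at most $T$ steps on $y_0=P_\Omega M_0$. This simulation is efficient. Alongside it, represent each computed value as a formal fraction $a_t(y)/b_t(y)$, using the rules for fractions without cancellation. The polynomials $a_t,b_t$ have degree at most $2^T$ and are computed by a program of size $O(T)$. Use Fact \ref{fact:pit} to test whether some $a_t$ is an equation for rank $k-1$, and output it if so.

Fix $\Omega$ and the coins. There are at most $3^T$ sequences of outcomes of the sign tests, and so at most $T3^T$ possible numerators. If a numerator does not vanish on all matrices of rank $k-1$, then by the Schwartz--Zippel lemma it vanishes at $y_0$ with probability at most $2^{T+1-B}$. Therefore, with probability $1-o(1)$, every numerator that vanishes at $y_0$ vanishes on all matrices of rank $k-1$.

Suppose that this event holds and the procedure finds no equation. Then every value that is zero in the run on $y_0$ has the zero polynomial as its numerator. Every other value has magnitude in $[2^{-\Lambda},2^\Lambda]$.

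Let $y$ be entrywise within $\theta$ of $y_0$. We claim that the run on $y$ executes the same instructions, and that after $t\le T$ steps its values are within $2^{5\Lambda t}\theta\le2^{-5\Lambda}$ of those in the run on $y_0$. We argue by induction on $t$. Errors of this size preserve the signs of the nonzero values. The zero values stay exactly zero, because their numerators are zero. So each sign test has the same outcome in both runs, and one run divides by zero only if the other does. Finally, one operation multiplies the error bound by at most $2^{3\Lambda+2}\le2^{5\Lambda}$, the worst case being a division. This proves the claim.

The claim applies to $P_\Omega M_1$ and $P_\Omega M_2$. If these two runs halt with outputs, the outputs differ by at most $2n2^{-5\Lambda}=o(1)$, so they cannot both succeed. The procedure therefore finds an equation with probability at least $1/3-o(1)$. \qed

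\section{Proof of Lemma \ref{lem:gauge}}

\subsection{The rank at which an equation stops vanishing}

Let $f$ be a nonzero polynomial in $(y_\omega)_{\omega\in\Omega}$, given by a program of polynomial size. For $S\subseteq\Omega$, define
\[
h(S)=\min\bigl\{j\ge0:\ f(P_\Omega(UV^T)+z)\ne0\text{ for some }U,V\in\R^{n\times j}\text{ and some $z$ supported on }S\bigr\}.
\]
We have $h(S)\le n$, and $h(S)$ is computable in randomized polynomial time by Fact \ref{fact:pit}. It does not increase as $S$ grows. If $f$ is an equation for rank $k-1$, then $h(\emptyset)\ge k$.

Call $I\subseteq\Omega$ an \emph{induced matching} of $\Omega$ if its cells lie in distinct rows and distinct columns, and no other cell of $\Omega$ lies in both a row and a column of $I$.

\begin{claim}\label{claim:lip}
If $I$ is an induced matching of $\Omega$, then $0\le h(S)-h(S\cup I)\le1$ for every $S\subseteq\Omega$.
\end{claim}
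\begin{proof}
Let $z$ be supported on $I$. Put $u_x=z_{xy}$ and $v_y=1$ for each $(x,y)\in I$, and set all other coordinates of $u$ and $v$ to zero. Then $z=P_\Omega(uv^T)$. So any witness for $S\cup I$ at rank $j$ is a witness for $S$ at rank $j+1$.
\end{proof}

\begin{claim}\label{claim:lpn}
Assume LPN. Fix $\delta\in(0,1)$ and $c\ge1$, and let $n^{1/c}\le\lambda\le n$. Let $S$ contain each cell of $\Omega$ independently with a probability that is at least $\lambda^{-\delta}$. Then $h(S)\le\lambda$ with probability $1-o(1)$, uniformly over all $\Omega$ and all nonzero $f$ with a program of size at most $n^c$.
\end{claim}
\begin{proof}
By monotonicity we may assume that the probability is exactly $\lambda^{-\delta}$. Suppose that, for some constant $a>0$ and infinitely many $n$, there are $\Omega,f,\lambda$ with $\Pr[h(S)>\lambda]\ge a$. Put $s=\lceil n^c\rceil$. The degree of $f$ is at most $2^s$, and its coefficients have magnitude at most $2^{2^s}$. A nonzero coefficient thus has at most $2^s$ prime factors. So there is a prime $q\in[2^{2s},2^{3s}]$ modulo which $f$ is a nonzero polynomial.

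Let $Y=UV^T+E$ over $\F_q$. Here $U,V\in\F_q^{n\times\lambda}$ are uniform, and each entry of $E$ is independently selected with probability $\lambda^{-\delta}$ to be uniform, and is zero otherwise. Let $S$ be the set of selected cells in $\Omega$. When $h(S)>\lambda$, the polynomial $f(P_\Omega(UV^T)+z)$, with $z$ a vector of variables supported on $S$, is identically zero over the integers. Hence $f(P_\Omega Y)=0$ with probability at least $a$. For a uniformly random matrix, this probability is at most $2^s/q=o(1)$.

The rows of $Y$ are LPN vectors with a common matrix $V$ and with independent secrets and noise. Replace them by uniform vectors one at a time. Some step changes the probability by at least $a/2n$, and all the other rows in that step can be sampled given $V$. With $\Omega$, $f$ and $q$ hardwired, we obtain circuits that contradict LPN.
\end{proof}

\subsection{Embedding a graph in the sample}

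Set
\[
\delta=1-\eps,\qquad\lambda=\lfloor k/2\rfloor,\qquad m=\lceil2d\lambda^{-\delta}\rceil,\qquad\Delta=\lceil\log_2n\rceil.
\]
For large $n$ we have $m\le d$. We can therefore generate $\Omega\sim\cD(p)$ as a union of independent sets $\Omega_0\sim\cD(p_0)$, for a suitable $p_0$, and \emph{layers} $S_1,\dots,S_m\sim\cD(1/n)$. Let $S=S_1\cup\dots\cup S_m$. A cell lies in $S$ with probability at least $m/2n\ge p\lambda^{-\delta}$. Conditioned on $\Omega$, the set $S$ thus has the distribution required by Claim \ref{claim:lpn}.

Call a layer \emph{light} if it has at most $\Delta$ cells in every row and column. All layers are light with probability $1-o(1)$. Say that cells $(x,y)$ and $(x',y')$ of $S_i$ conflict if $(x,y')\in S_i$ or $(x',y)\in S_i$. In a light layer, each cell conflicts with fewer than $2\Delta^2$ others. A fixed greedy rule therefore partitions $S_i$ into $2\Delta^2$ \emph{classes}, possibly empty, each of which is an induced matching of $S_i$.

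On input $G$, the gauge does the following.
\begin{enumerate}
\item Choose $i\in[m]$ and $j\in[2\Delta^2]$ uniformly, and draw $S_i$. If $S_i$ is not light, use $F_G\equiv0$. Otherwise let $I$ be its $j$-th class, and assign the cells of $I$ to distinct vertices of $G$.
\item Generate the union $\Omega'$ of $\Omega_0$ and the other layers, whose intended law is $\cD(p')$ for some $p'\le p$. Each pair of cells $(x,y),(x',y')$ of $I$ has two \emph{cross cells} $(x,y')$ and $(x',y)$, and different pairs have disjoint cross cells. If the corresponding vertices are not adjacent in $G$, leave both cross cells out of $\Omega'$. If they are adjacent, then with probability $(1-(1-p')^2)/2p\le1$ sample the two cells from their intended law conditioned on at least one being present, and otherwise leave both out. Sample every remaining cell independently with probability $p'$.
\item Draw $\Omega_0$ and the other layers from their conditional law given $\Omega'$. Run the procedure for finding an equation on $\Omega=\Omega'\cup S_i$, and check its output $f$ by Fact \ref{fact:pit}. If it has not found an equation, or if some layer is not light, use $F_G\equiv0$.
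\item Let $S'$ be the union of $S_1,\dots,S_{i-1}$ and the first $j-1$ classes of $S_i$. Let $I_A$ be the set of cells of $I$ assigned to vertices in $A$. Define
\[
F_G(A)=h(S')-h(S'\cup I_A).
\]
\end{enumerate}

If $K$ is independent in $G$, then the cross cells of $I_K$ lie in neither $S_i$ nor $\Omega'$. So $I_K$ is an induced matching of $\Omega$, and Claim \ref{claim:lip} gives \eqref{eq:gauge}. This holds for every $G$.

Now let $G\sim G(n,2p)$. Given $i$, $j$ and $S_i$, step 2 produces exactly the law $\cD(p')$. We may therefore think of $\Omega_0$, the layers and $f$ as drawn first, and of $(i,j)$ as drawn independently afterwards. Also, $f$ is independent of $S$ given $\Omega$. With probability at least $1/4-o(1)$, an equation is found, all layers are light, and $h(S)\le\lambda$. Averaging over $(i,j)$ gives a telescoping sum, which on this event equals $h(\emptyset)-h(S)\ge k/2$. Hence
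\[
\EE\,F_G([n])\ge\frac{(1/4-o(1))\,k/2}{2m\Delta^2}=\Omega\Bigl(\frac{k^{2-\eps}}{d\log^2n}\Bigr).
\]
Since $(3/4+\eps)(2-\eps)\ge3/2+\eps$ and $d\ge n^\alpha$, this is at least $d^{1/2+\eps/2}$ for large $n$. \qed

\section{Proof of Lemma \ref{lem:nogauge}}

\subsection{The dense case}

Suppose that a gauge has $\EE F_G([n])\ge n^{1/2+3\eta}$ on $G(n,1/2)$, for some constant $\eta\in(0,1/6)$. By relabeling its input at random, we may assume that it treats the vertices symmetrically. Put
\[
\gamma_0=n^{-1/2-\eta},\qquad\xi=n^{-\eta},\qquad\gamma=\gamma_0\xi,\qquad\rho_0=n^{-1/2+3\eta}/3.
\]
We will detect an independent set planted with vertex probability $\gamma_0$. Given a graph $G$ and a vertex $v$, consider the following experiment.
\begin{enumerate}
\item Draw $a\in[1/n,1-1/n]$ and $u\in[0,1]$ uniformly. Set $b=a+ua(1-a)$ and $t=(1-\gamma)a+\gamma b$. Note that $a\le t\le b\le2a$ and $b<1$.
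\item Let $A$ contain each vertex other than $v$ independently with probability $t$.
\item Keep $v$. Independently keep each vertex of $A$ with probability $\xi b/t$, and each other vertex with probability $\xi(1-b)/(1-t)$. Both probabilities are at most $2\xi$.
\item Form $G'$ by copying $G$ on pairs of kept vertices and tossing fair coins for all other pairs. Output $F_{G'}(A\cup\{v\})-F_{G'}(A)$, which lies in $[0,1]$.
\end{enumerate}
Let $W_v(G)$ be the expected output. Repetition estimates it efficiently to within $n^{-2}$. The following two claims therefore contradict PC.

\begin{claim}
If $G\sim G(n,1/2)$, then with probability $1-o(1)$ every vertex $v$ has $W_v(G)\ge\rho_0/2$.
\end{claim}
\begin{proof}
Here $G'$ is uniform and independent of $(a,u,A)$. Let $\iota(t)\in[0,1]$ be the expected output for a given $t$. Consider the expected value of $F_{G'}$ on a set that contains each vertex with probability $t$. By symmetry, its derivative in $t$ is $n\iota(t)$. Thus $\int_0^1\iota\ge n^{-1/2+3\eta}$. For fixed $u$, the map $a\mapsto t$ is increasing, has derivative at most $2$, and its range covers $[2/n,1-1/n]$. So
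\[
\rho:=\EE W_v\ge\tfrac12\bigl(n^{-1/2+3\eta}-3/n\bigr)\ge\rho_0.
\]

To prove concentration, fix $\omega=(a,u,A)$. Let $D_\omega(G')\in[0,1]$ be the output averaged over the coins of the gauge, and let $\rho_\omega$ be its mean, so that $\EE_\omega\rho_\omega=\rho$. Expand $D_\omega$ in the Fourier basis indexed by sets $E$ of vertex pairs. Passing from $G'$ to $G$ multiplies the coefficient of $E$ by the probability that all endpoints of $E$ are kept. The set $E$ touches at least $\sqrt{|E|}$ vertices other than $v$, so this probability is at most $(2\xi)^{\sqrt{|E|}}$.

Choose a constant $\ell$ with $(2\xi)^{\sqrt\ell}\le n^{-2}$. Write $W_v=\rho+W^{\rm lo}+W^{\rm hi}$, where $W^{\rm lo}$ collects the degrees $1,\dots,\ell$. Then $\norm{W^{\rm hi}}_2\le n^{-2}$. By Fact \ref{fact:hyper} with $q=\ln n$, concavity, and the bound $\rho\ge1/n$,
\[
\norm{W^{\rm lo}}_2\le2\xi\,q^{\ell/2}\,\EE_\omega\rho_\omega^{1-1/q}\le2\xi\,q^{\ell/2}\rho^{1-1/q}\le n^{-\eta/2}\rho.
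\]
Applying Fact \ref{fact:hyper} again, with the constant moment $\lceil4/\eta\rceil$, gives $\Pr[|W^{\rm lo}|>\rho/4]=O(n^{-2})$. Chebyshev's inequality gives the same bound for $W^{\rm hi}$. A union bound over $v$ completes the proof.
\end{proof}

\begin{claim}
If $G$ has a planted set $P$, then with probability $1-o(1)$ some vertex $v$ has $W_v(G)<\rho_0/4$.
\end{claim}
\begin{proof}
Condition on $v\in P$, and let $K$ be the set of kept vertices of $P$ other than $v$. Given $a$ and $b$, each vertex other than $v$ independently lies
\[
\text{in }K\cap A\text{ with probability }\gamma b,\qquad\text{in }K\setminus A\text{ with probability }\gamma(1-b),
\]
and in $A\setminus K$ with probability $t-\gamma b=(1-\gamma)a$. Equivalently, $K$ contains each vertex with probability $\gamma$, and then $A$ contains each vertex of $K$ with probability $b$ and each remaining vertex with probability $a$. Given $K$ and $A$, the graph $G'$ is uniform subject to $K\cup\{v\}$ being independent. This description makes sense for every $b\in[0,1]$. Let $J(a,b)\ge0$ be the expected output under it.

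Drawing $b$ uniformly from $[0,1]$ is the same as ordering $K\cup\{v\}$ at random and letting $A\cap K$ be the predecessors of $v$. Given the set $K\cup\{v\}$, the joint law of $F_{G'}$ and $A\setminus K$ is invariant under permutations of that set. So the expected increment of $v$ equals the expected average increment of its members, added in this order. These increments sum to at most $1$, by \eqref{eq:gauge}. Therefore
\[
\int_0^1J(a,b)\,db\le\EE\frac1{|K|+1}\le\frac1{\gamma n}.
\]
In the experiment, the density of $b$ given $a$ is at most $1/(a(1-a))$. Hence
\[
\EE[W_v\mid v\in P]\le\frac{1+o(1)}{\gamma n}\int_{1/n}^{1-1/n}\frac{da}{a(1-a)}=O(n^{-1/2+2\eta}\log n)=o(\rho_0).
\]
By Markov's inequality, the expected number of $v\in P$ with $W_v\ge\rho_0/4$ is $o(\gamma_0n)$. The claim follows, because $|P|\ge\gamma_0n/2$ with probability $1-o(1)$.
\end{proof}

\subsection{The sparse case}

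Here we only have to turn a large mean into a high probability. Let $R=d^{1/2+\eps'}$ and $\ell=\log_2n+2$. The variable $F_G([n])$ lies in $[0,n]$, and its values below $R/2$ contribute at most $R/2$ to its mean. Splitting the remaining range dyadically, we find $X\in[R/2,n]$ with
\[
\Pr[F_G([n])\ge X]\ge R/(4X\ell).
\]
Let $t=\lceil4X\ell^2/R\rceil$ and $N=tn$, so that $N\le n^2$.

Given a graph on $N$ vertices, split it into $t$ blocks of $n$ vertices, apply the gauge to each block, and output the largest value. The output never exceeds the chromatic number. An algorithm that is not told $n$ can try every block size. On $G(N,2p)$ the blocks are independent, so the output is at least $X$ with probability at least $1-e^{-\ell}$. Finally,
\[
\frac{X^2}{2pN}=\frac{X^2}{2td}=\Omega\Bigl(\frac{XR}{\ell^2d}\Bigr)=\Omega\Bigl(\frac{d^{2\eps'}}{\ell^2}\Bigr)=N^{\Omega(1)},
\]
and $2pN\ge N^{\alpha/2}$. This contradicts COL. \qed

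\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Condition on the event in Fact \ref{fact:cert}. It gives $\fro M\le\sqrt{2n}\,\fro{P_\Omega M}\le e_0\le n^3\sigma_1$. Thus \eqref{eq:inv} holds at the start, and $e_*\le2^{-n}n^3\eps\sigma_k$. Call $Y$ \emph{feasible} if $P_\Omega Y=P_\Omega M$.

\subsection{The subroutine \textsc{Halve}}

\begin{claim}
Given \eqref{eq:inv} with $e_*<e\le e_0$, we can find a feasible $X'$ with $\fro{X'-M}\le e/2$ in $\poly(n)\log L'$ steps.
\end{claim}
\begin{proof}
Put $\tau=1/(16n^2)$, and let $Y$ be feasible with $\fro{Y-M}\le e$. Call a singular value of $Y$ \emph{large} if it is at least $\tau e$. We first compute a matrix $Q$ that has the same singular vectors as $Y$, has singular values in $[0,1]$, and has a value of at least $1-\tau$ in place of each large one.

Start from $Z=Y/(2e_0)$, which maps the large values into $[2^{-2L'},1]$. The update
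\[
Z\leftarrow2\theta Z(I+\theta^2Z^TZ)^{-1}
\]
applies $\phi_\theta(x)=2\theta x/(1+\theta^2x^2)\in[0,1]$ to each singular value. For $\theta=\ell^{-1/2}$, this function maps $[\ell,1]$ into $[\sqrt\ell,1]$. Apply it with $\ell=2^{-2L'},2^{-L'},\dots,2^{-2}$. The required values of $\theta$ are obtained by repeated squaring. The large values now lie in $[1/2,1]$. Since $1-\phi_1(x)\le(1-x)^2$, a further $O(\log\log n)$ updates with $\theta=1$ give $Q$.

Let $Q^*$ be obtained from $Q$ by rounding the images of the large values up to $1$. Then $\langle Q^*,Y\rangle\ge\norm Y_*-n\tau e$, $\langle Q^*,M\rangle\le\norm M_*$ and $\fro{Q-Q^*}\le\tau\sqrt n$. By \eqref{eq:sharp},
\[
\langle Q,Y-M\rangle\ge\norm Y_*-\norm M_*-2n\tau e\ge\frac{\fro{Y-M}-e/8}{n}.
\]

Starting from $Y=X$, repeat the update $Y\leftarrow Y-\frac e{8n^2}(Q-P_\Omega Q)$, which preserves feasibility. Let $x=\fro{Y-M}/e$. If $x\ge1/4$, then the display and the bound $\fro Q^2\le n$ show that $x^2$ decreases by at least $1/(64n^3)$. If $x<1/4$, then $x$ increases by at most $1/4$. So $x$ never exceeds $1$, and after $64n^3$ updates it is at most $1/2$.
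\end{proof}

\subsection{The subroutine \textsc{Jump}}

With $\lambda=12ne$, define the weights
\[
W_1=(I+XX^T/\lambda^2)^{-1},\qquad W_2=(I+X^TX/\lambda^2)^{-1}.
\]
\textsc{Jump} solves a linear system to find the feasible $Y$ that minimizes $\fro{W_1YW_2}$. It then computes
\[
e'=6n\Bigl(\sum_{i,j}|(W_1YW_2)_{ij}|+\frac{n\lambda^2}\Theta\Bigr).
\]
If $e'<e$, it replaces $(X,e)$ by $(Y,e')$.

\begin{claim}\label{claim:jump}
Suppose that \eqref{eq:inv} holds, and that $M$ has $r$ singular values above $\lambda$, all of which are at least $\Theta$. Then
\[
\fro{Y-M}+\sigma_{r+1}\le e'\qquad\text{and}\qquad12ne'\le\Gamma\max\{\lambda^2/\Theta,\ \sigma_{r+1}\}.
\]
\end{claim}
\begin{proof}
Write $M=\sum_j\sigma_ju_jv_j^T=M_{\le r}+M_{>r}$. We have $\norm{W_1X}\le\lambda/2$, so $\norm{W_1M}\le\lambda$ and $\norm{W_1u_j}\le\lambda/\sigma_j$. The same bound holds for $W_2v_j$. Hence
\begin{equation}\label{eq:top}
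\fro{W_1M_{\le r}W_2}\le n\lambda^2/\Theta.
\end{equation}
Since $M$ is feasible, $\fro{W_1YW_2}\le n\lambda^2/\Theta+n\sigma_{r+1}$. The entrywise $\ell_1$ norm is at most $n$ times the Frobenius norm, so $e'\le12n^3(\lambda^2/\Theta+\sigma_{r+1})$. This gives the second inequality.

For the first, let $\bar W_1,\bar W_2$ be the weights formed from $M$ in place of $X$. The matrices $W_1,W_2$ are the diagonal blocks of the real part of $(I+\mathrm i\mathcal X/\lambda)^{-1}$, where $\mathcal X$ is the symmetric dilation of $X$. So the resolvent identity gives $\norm{W_i-\bar W_i}\le e/\lambda=1/(12n)$.

Put $H=Y-M$, $E=H+M_{>r}$ and $w=\fro{\bar W_1E\bar W_2}$. In the singular bases of $M$, the matrices $\bar W_i$ are diagonal. Their entries equal $1$ beyond index $k$ and are at least $1/2$ beyond index $r$. The first property gives $\fro{P_{\cT^\perp}H}=\fro{P_{\cT^\perp}E}\le w$, so that $\fro H\le nw$ by \eqref{eq:sharp}. The second gives $\fro{M_{>r}}\le4w+\fro H$. Therefore
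\[
\fro H+\fro{M_{>r}}\le3nw\le3n\fro{W_1EW_2}+\tfrac12\fro E.
\]
We have $\fro E\le\fro H+\fro{M_{>r}}$, and \eqref{eq:top} gives $\fro{W_1EW_2}\le\fro{W_1YW_2}+n\lambda^2/\Theta$. Rearranging yields $\fro H+\fro{M_{>r}}\le e'$.
\end{proof}

\subsection{Counting the steps}

The test in step 1 of \textsc{GapJump} takes $\poly(n)$ steps, because symmetric Gaussian elimination computes the inertia of $X^TX-xI$ for any $x$. If the test fails, then by Weyl's inequality $M$ has a singular value in $[\lambda/4,5\Gamma\lambda]$. The value of $\lambda$ at least halves between failed tests, so there are $O(k\log n)$ of them in the whole run.

If the test passes, then $M$ has no singular value in $[\lambda,\Theta]$, and Claim \ref{claim:jump} applies with some $r$. Its first inequality shows that \eqref{eq:inv} and the value of $r$ are preserved throughout step 2. The quantity $x=\Gamma\lambda/\Theta$ starts at $1/2$ and never increases. By the second inequality, each jump replaces it by at most $\max\{x^2,\Gamma^2\sigma_{r+1}/\Theta\}$. After $\log_2L'+1$ jumps, either $e\le e_*$ or $\lambda\le\Gamma\sigma_{r+1}$.

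The second alternative is impossible when $r=k$. If it occurs, the first halvings of the next phase bring $\lambda$ below $\sigma_{r+1}$, so $r$ increases. There are thus at most $k+1$ phases. In total we make $O(k\log n)$ calls to \textsc{Halve} and $O(k\log L')$ calls to \textsc{Jump}, which cost $\poly(n)\log L$ steps. The output has error at most $e_*\le\eps\sigma_k$.

Finally, form $W_1$ from the output with $\lambda=12ne_*$, and let $\Pi=I-W_1$. Then $\norm{\Pi-\Pi_M}\le1/(12n)+\lambda^2/\sigma_k^2=o(1)$. \qed

\begin{thebibliography}{99}\small
\bibitem{ABKM09} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.}, 2009.
\bibitem{BBKMW21} A. Bandeira, J. Banks, D. Kunisky, C. Moore, A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. arXiv:2008.12237.
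\bibitem{BBTV24} K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
\bibitem{BCSS98} L. Blum, F. Cucker, M. Shub, S. Smale. \emph{Complexity and Real Computation}. Springer, 1998.
\bibitem{BCGI18} E. Boyle, G. Couteau, N. Gilboa, Y. Ishai. Compressing vector OLE. \emph{CCS}, 2018.
\bibitem{BX08} R. Byers, H. Xu. A new scaling for Newton's iteration for the polar decomposition and its backward stability. \emph{SIAM J. Matrix Anal. Appl.}, 2008.
\bibitem{CLY26} J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
\bibitem{CR09} E. Cand\`es, B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem{CH25} D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440.
\bibitem{Che15} Y. Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans. Inf. Theory}, 2015. arXiv:1310.0154.
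\bibitem{Eld26} C. S. Elder. Square-root comparison, Turnpike, and exact semidefinite feasibility. arXiv:2611.34535.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HMRW14} M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. \emph{COLT}, 2014.
\bibitem{HW14} M. Hardt, M. Wootters. Fast matrix completion without the condition number. \emph{COLT}, 2014. arXiv:1407.4070.
\bibitem{Har26} E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
\bibitem{HS24} S. Hirahara, N. Shimizu. Planted clique conjectures are equivalent. \emph{STOC}, 2024.
\bibitem{JLS21} A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}, 2021. arXiv:2008.09317.
\bibitem{JN15} P. Jain, P. Netrapalli. Fast exact matrix completion with finite samples. \emph{COLT}, 2015.
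\bibitem{JNS13} P. Jain, P. Netrapalli, S. Sanghavi. Low-rank matrix completion using alternating minimization. \emph{STOC}, 2013.
\bibitem{KLLST23} J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. \emph{FOCS}, 2023.
\bibitem{KTT15} F. Kir\'aly, L. Theran, R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. \emph{JMLR}, 2015.
\bibitem{KVWX23} P. Kothari, S. Vempala, A. Wein, J. Xu. Is planted coloring easier than planted clique? arXiv:2303.00252.
\bibitem{KM21} C. K\"ummerle, C. Mayrink Verdun. A scalable second order method for ill-conditioned matrix completion from few samples. \emph{ICML}, 2021.
\bibitem{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Pee96} R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica}, 1996.
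\bibitem{VY96} S. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.}, 1996.
\end{thebibliography}

\appendix
\section{Useful statements}

\begin{fact}[Identity testing]\label{fact:pit}
Whether a program of size $s$ computes the zero polynomial can be decided in randomized time $\poly(s,n)$ with error $2^{-n}$, by evaluating it at random points modulo random primes.
\end{fact}

\begin{fact}[Hypercontractivity {\cite[Chapter 9]{OD14}}]\label{fact:hyper}
Let $q\ge2$. A function $g$ of degree at most $\ell$ on the uniform Boolean cube satisfies $\norm g_q\le q^{\ell/2}\norm g_2$. Consequently, if $D$ takes values in $[0,1]$ and has mean $\rho$, then its part of degree at most $\ell$ satisfies $\norm{D^{\le\ell}}_2\le q^{\ell/2}\rho^{1-1/q}$.
\end{fact}

The consequence follows by applying H\"older's inequality to $\norm{D^{\le\ell}}_2^2=\langle D^{\le\ell},D\rangle$.

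\begin{fact}[Dual certificate {\cite[Section 5]{Che15}}]\label{fact:cert}
Let $M=U\Sigma V^T$ and $p$ be as in Theorem \ref{thm:upper}. Put $P_{\cT^\perp}Z=(I-UU^T)Z(I-VV^T)$ and $P_\cT Z=Z-P_{\cT^\perp}Z$. With probability $1-n^{-\Omega(1)}$, we have $\norm{p^{-1}P_\cT P_\Omega P_\cT-P_\cT}\le1/2$, and there is a matrix $Z$ supported on $\Omega$ with $\fro{P_\cT Z-UV^T}\le1/(4n)$ and $\norm{P_{\cT^\perp}Z}\le1/2$.
\end{fact}

On this event, for large $n$, every $H$ with $P_\Omega H=0$ satisfies
\begin{equation}\label{eq:sharp}
\fro{P_{\cT^\perp}H}\ge\fro H/n\qquad\text{and}\qquad\norm{M+H}_*\ge\norm M_*+\fro H/n.
\end{equation}
Indeed, $\frac p2\fro{P_\cT H}^2\le\fro{P_\Omega P_\cT H}^2=\fro{P_\Omega P_{\cT^\perp}H}^2\le\fro{P_{\cT^\perp}H}^2$. Since $p\ge1/n$, it follows that $\fro H\le\sqrt{2n+1}\,\fro{P_{\cT^\perp}H}$. Next, $\langle Z,H\rangle=0$, so the subgradient inequality for the nuclear norm gives
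\[
\norm{M+H}_*-\norm M_*\ge\langle UV^T-Z,H\rangle+\norm{P_{\cT^\perp}H}_*\ge\tfrac12\norm{P_{\cT^\perp}H}_*-\tfrac1{4n}\fro{P_\cT H}\ge\tfrac14\fro{P_{\cT^\perp}H}.
\]
Both parts of \eqref{eq:sharp} follow once $n\ge4\sqrt{2n+1}$.

\end{document}
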